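\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ex}[prop]{Example}
\newtheorem{rem}[prop]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\eps}{\varepsilon}

\title{Dimension-free rounding of total variation problems\\ on Stiefel manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study graph total variation on Stiefel manifolds as a relaxation of $r$-way classification. In the semi-supervised problem, some vertices are labeled, class sizes $c_1,\dots,c_r$ are prescribed, and the total cut is to be minimized. We relax the indicator matrix to a real matrix $X$ that agrees with the labels, satisfies $X^\top X=\diag(c)$, and has rows of length at most one. For $0<\eps\le1$, every such $X$ can be rounded to a partition that respects the labels, has at most $(2+\eps)c_j$ vertices in class $j$, and has expected total cut $O(\eps^{-3/2})$ times the $\ell_1$ total variation of $X$. The constant is independent of the graph, the number of classes and their sizes. The factor $2$ cannot be lowered uniformly in $r$, and the estimate fails for the quadratic objective or without the row bound.

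With orthogonality as the only constraint, we prove that the minimum total variation is within an absolute constant factor of the least value of $\sum_j\cut(S_j)/\sqrt{|S_j|}$ over partitions into exactly $r$ classes. More generally, for $1\le p<2$, requiring disjointly supported columns raises the minimum $p$-energy by a factor bounded in terms of $p$ alone. This is false at $p=2$. The relaxations remain nonconvex. For total variation with orthogonality alone, we obtain a polynomial-time $O(\log n)$-approximation on $n$ vertices.
\end{abstract}

\section{Introduction}

Orthogonality constraints are a standard way to turn a partitioning problem into an optimization problem on a manifold. For $n\ge r$, the Stiefel manifold
\[
St(n,r)=\{X\in\R^{n\times r}:X^\top X=I_r\}
\]
contains the \emph{normalized indicator matrix}, with columns $1_{S_j}/\sqrt{|S_j|}$, of every partition of $n$ objects into $r$ nonempty classes. Most of its points, however, have entries of both signs and bear no resemblance to a partition. This paper asks how much is lost by admitting them.

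Consider a graph with vertex set $V$, $|V|=n$, and symmetric weights $w_{uv}\ge0$. Let $\cut(S)$ be the total weight of the edges leaving $S$. We are given positive integers $c_1,\dots,c_r$ with sum $n$, and disjoint, possibly empty, sets $T_j$ of labeled vertices with $|T_j|\le c_j$. For $\kappa\ge1$ put
\begin{equation}\label{opt}
\OPT_\kappa=\min\Big\{\sum_{j=1}^r\cut(S_j):\ V=S_1\sqcup\dots\sqcup S_r,\ \ T_j\subseteq S_j,\ \ |S_j|\le\kappa c_j\Big\},
\end{equation}
where empty classes are allowed. The case $\kappa=1$ is classification with partial labeling and fixed class sizes.

Chen, Cheng and Holtz \cite{CCH} relax this problem to the minimization of $\langle X,LX\rangle$, where $L$ is the graph Laplacian, subject to the labels, $X^\top X=\diag(c)$ and $1_n^\top X=c^\top$; see also \cite{Holtz}. They use the convex hull of the Stiefel manifold to single out good critical points, and compute these by a subspace method. In their experiments a lower objective goes with a better classification, but they give no bound on the resulting cut. They close by asking whether their approach extends to nonsmooth objectives and proximal algorithms.

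We show that a nonsmooth objective supplies the missing bound. Write $x_v$ for the row of $X$ at $v$, and define
\[
\TV(X)=\sum_{\{u,v\}}w_{uv}\|x_u-x_v\|_1,\qquad
\cE_p(X)=\sum_{\{u,v\}}w_{uv}\|x_u-x_v\|_2^p,
\]
so that $\cE_2(X)=\langle X,LX\rangle$. Our relaxation is
\begin{equation}\label{main}
\min_{X\in\cX}\TV(X),\qquad
\cX=\{X:\ X^\top X=\diag(c),\ \ \|x_v\|_2\le1\ (v\in V),\ \ x_v=e_j\ (v\in T_j)\}.
\end{equation}
Apart from the scaled Stiefel constraint, everything in \eqref{main} is convex. No sign condition is imposed.

For the quadratic objective without labels or sizes, the loss is described by higher-order Cheeger inequalities. Following Lee, Oveis Gharan and Trevisan \cite{LOT} and Louis, Raghavendra, Tetali and Vempala \cite{LRTV}, Li \cite{Li} obtained $r$ disjoint sets of conductance $O(\sqrt{\lambda_r\log(r+1)})$, where $\lambda_r$ is the $r$th eigenvalue of the normalized Laplacian. Both the square root and the logarithm are necessary. For two classes, total variation removes the square root \cite{HB,SB}. Multiclass total variation models often keep the rows in a simplex \cite{BLUB,RMH}, and Karkhaneei and Mahdavi-Amiri \cite{KM} express a Cheeger type constant through the \emph{nonnegative} part of $St(n,r)$, where the columns already have disjoint supports. Objectives with $p<2$ under orthogonality alone have been used numerically \cite{PASW,SBD}, and the inequality of \cite{TH} for the $p$-Laplacian depends on a count of nodal domains. We know of no earlier bound independent of $n$ and $r$ for these orthogonality relaxations.

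Convex relaxations of size-constrained partitioning give factors $O(\log n)$ or $O(\sqrt{\log n\log r})$ with a constant violation of the sizes \cite{KNS,KNST,MM}. They can be solved in polynomial time. We make no such claim for \eqref{main}; even the quadratic Procrustes problem on $St(n,r)$ is NP-hard \cite{Shu}. Our guarantees therefore hold at every feasible point, however it was computed. The contributions are as follows.

\begin{itemize}
\item Problem \eqref{main} is tight up to a factor $O(\eps^{-3/2})$ when the sizes may be exceeded by a factor $2+\eps$, for any labels and any class sizes (Theorem~\ref{A}). The rounding extends to the convex set obtained from $X^\top X\preceq\diag(c)$, on which a proximal method can be run.
\item Every point of $St(n,r)$ can be rounded to a partition into exactly $r$ classes so that each distance between rows grows, in expectation, by at most an absolute constant factor. An analogue with disjointly supported columns holds for $1\le p<2$ (Theorem~\ref{B}).
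\item Examples show that the factor $2$, the row bound, the $\ell_1$ norm in \eqref{main} and the restriction $p<2$ are all needed.
\end{itemize}

Section~\ref{sec:2} states the theorems and gives the examples. Sections~\ref{sec:3} and~\ref{sec:4} construct and analyze the two roundings. Section~\ref{sec:5} treats computation.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $e_j$ is the $j$th basis vector of $\R^r$, and $a_+=\max(a,0)$. The degree of $v$ is $w_v=\sum_{u\ne v}w_{uv}$. The letter $K$ denotes an absolute constant that may change from line to line.

\section{Tightness of the relaxations}\label{sec:2}

\subsection{Preliminaries: Nonnegative matrices}

A nonnegative matrix in $St(n,r)$ has disjointly supported columns, and the classical thresholding argument rounds it.

\begin{prop}\label{coarea}
Let $Y\in St(n,r)$ be nonnegative. There is a random partition into $r$ nonempty classes whose normalized indicator matrix $Y'$ satisfies $\E\|y'_u-y'_v\|_1\le2\|y_u-y_v\|_1$ for all $u,v$.
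\end{prop}
\begin{proof}
For a column $f$ of $Y$ let $S_\theta=\{v:f_v>\theta\}$. Minkowski's inequality gives $\int_0^\infty\sqrt{|S_\theta|}\,d\theta\ge\|f\|=1$. Draw $\theta>0$ with density proportional to $\sqrt{|S_\theta|}$. Then $|1_{S_\theta}(u)-1_{S_\theta}(v)|/\sqrt{|S_\theta|}$ has mean at most $|f_u-f_v|$.

This gives $r$ disjoint nonempty sets. Add all uncovered vertices to the largest one. A pair separated by the enlarged set is also separated by another, no larger, set. Hence each row distance at most doubles.
\end{proof}

\subsection{Partial labeling and prescribed sizes}

In the spirit of \cite{CCH}, enlarge $\cX$ to a convex set and add a concave term to the objective:
\begin{gather*}
\cD=\{X:\ X^\top X\preceq\diag(c),\ \ \|x_v\|\le1\ (v\in V),\ \ x_v=e_j\ (v\in T_j)\},\\
\Phi(X)=\TV(X)+\sum_vw_v(1-\|x_v\|^2).
\end{gather*}
Taking traces shows that all rows of a matrix in $\cX$ have length one. Thus $\Phi=\TV$ on $\cX$.

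\begin{theorem}[Rounding with labels and sizes]\label{A}
Let $0<\eps\le1$ and $X\in\cD$. There is a random partition $S_1,\dots,S_r$ of $V$, chosen without reference to the weights, which always satisfies $T_j\subseteq S_j$ and $|S_j|\le(2+\eps)c_j$, and for which
\begin{equation}\label{sep}
\PP(u,v\text{ lie in different classes})\le K\eps^{-3/2}\big(\|x_u-x_v\|_1+2-\|x_u\|^2-\|x_v\|^2\big)
\end{equation}
for all $u,v$. A second random partition has the same properties with $\sqrt{\log(2r)}\,\|x_u-x_v\|$ in place of $\|x_u-x_v\|_1$.
\end{theorem}

\begin{cor}\label{corA}
For $0<\eps\le1$,
\[
K^{-1}\eps^{3/2}\,\OPT_{2+\eps}\le\min_{\cD}\Phi\le\min_{\cX}\TV\le\OPT_1.
\]
Moreover, every $X\in\cX$ satisfies
$\OPT_{2+\eps}\le K\eps^{-3/2}\big(\log(2r)\,\langle X,LX\rangle\sum_vw_v\big)^{1/2}$.
\end{cor}
\begin{proof}
Multiplying \eqref{sep} by $2w_{uv}$ and summing gives the first inequality. The $0$--$1$ indicator matrix of a partition feasible for $\OPT_1$ lies in $\cX\subseteq\cD$ and has total variation $\sum_j\cut(S_j)$. For the last claim, use the second partition and the Cauchy--Schwarz inequality.
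\end{proof}

\subsection{Orthogonality alone}

On the full manifold even the Euclidean row distance, which can be $\sqrt r$ times smaller than the $\ell_1$ distance, controls the rounding.

\begin{theorem}[Rounding on $St(n,r)$]\label{B}
Let $1\le p<2$ and $X\in St(n,r)$. There is a random nonnegative $Y\in St(n,r)$ such that, for all $u,v$,
\[
\E\|y_u-y_v\|_p^p\le K(2-p)^{-3}\|x_u-x_v\|^p.
\]
For $p=1$, one can take $Y$ to be the normalized indicator matrix of a partition into exactly $r$ nonempty classes.
\end{theorem}

\begin{cor}\label{corB}
Let $h_r$ be the minimum of $\sum_j\cut(S_j)/\sqrt{|S_j|}$ over partitions into $r$ nonempty classes. Then
\[
K^{-1}h_r\le\min_{St(n,r)}\cE_1\le\min_{St(n,r)}\TV\le h_r.
\]
For $1\le p<2$, the constraint $X\ge0$ raises $\min_{St(n,r)}\cE_p$ by a factor of at most $K(2-p)^{-3}$.
\end{cor}
\begin{proof}
Sum Theorem~\ref{B} over the edges and use $\|\cdot\|\le\|\cdot\|_p$. A normalized indicator matrix has total variation $\sum_j\cut(S_j)/\sqrt{|S_j|}$.
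\end{proof}

\subsection{Limiting cases}

The examples have no labels and have $c_j=n/r$. Each starts from a matrix $Z\in St(n,r)$ with first column $1_n/\sqrt n$. We set $X=\sqrt{n/r}\,ZQ$, where $Q$ is orthogonal with first row $1_r^\top/\sqrt r$. Then $X^\top X=\diag(c)$, and $X\in\cX$ whenever the rows of $Z$ have equal length. Also $1_n^\top X=c^\top$, so restoring this constraint from \cite{CCH} would not help.

\begin{ex}[The factor $2$]\label{ex2}
Let $r\ge3$ be odd and $N\ge r$. The real Fourier vectors on $\mathbb Z_N$ with frequencies $0,\dots,(r-1)/2$ form a matrix in $St(N,r)$ with rows of equal length. Take $N=r+1$, repeat each row $r$ times and rescale to get $Z$. Join the copies of each row by a clique. Then $\TV(X)=0$ and $c_j=r+1$. A partition with zero cut puts two cliques in one class. Hence $\OPT_\kappa>0$ for $1\le\kappa<2r/(r+1)$.
\end{ex}

\begin{ex}[The quadratic objective]
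Fix an odd $r>\kappa$ and use the Fourier matrix on a cycle whose length $n$ is a multiple of $r$. Then $X\in\cX$ and $\langle X,LX\rangle=O(r^2/n)$, while $\OPT_\kappa\ge1$.
\end{ex}

\begin{ex}[The row bound]
Fix $r>\kappa$ and take the complete graph. Let the last $r-1$ columns of $Z$ be supported on the same $r$ vertices. Then $\TV(X)=O_r(n^{3/2})$, while $\OPT_\kappa\ge(1-\kappa/r)n^2$.
\end{ex}

\begin{ex}[Euclidean distances and $p=2$]
We use the noisy hypercube, as in \cite{LOT}. Let $r$ be a large power of two, $V=\{\pm1\}^{r-1}$ and $\eta=1/\log r$. Let $w_{uv}$ be the probability of obtaining $v$ from $u$ by flipping each coordinate independently with probability $\eta$. For normalized norms, the hypercontractive inequality bounds the quadratic form of this noise operator by $\|f\|_{2-2\eta}^2$ \cite[Ch.~9]{OD}. With H\"older's inequality it gives
\[
\langle f,Lf\rangle\ge(1-\sigma^\eta)\|f\|^2\quad\text{if $f$ is supported on at most $\sigma n$ vertices}.
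\]
For fixed $\kappa\ge2$, $\sigma=\kappa/r$ and large $r$, the factor is at least $1/2$.

Let $Z$ consist of the normalized constant and coordinate functions. Then $\cE_2(Z)\le2\eta r$, and so $\cE_1(X)\le n\sqrt\eta$ by Cauchy--Schwarz. But $\OPT_\kappa\ge n/2$. Thus $\sqrt{\log(2r)}$ in Theorem~\ref{A} has the optimal order.

In a nonnegative $Y\in St(n,r)$, at least half of the columns have support of size at most $2n/r$. Hence $\cE_2(Y)\ge r/4\ge\frac18\log r\cdot\cE_2(Z)$, and Theorem~\ref{B} has no dimension-free analogue at $p=2$.
\end{ex}

\section{Algorithm for partial labeling}\label{sec:3}

We prove Theorem~\ref{A}. Put $\delta=1/\lceil12/\eps\rceil$. Round each $c_j$ up to the nearest power $s_j$ of $1+\delta$, and number the classes so that $s_1\le\dots\le s_r$. Orthogonality enters only through
\begin{equation}\label{frame}
\sum_v\langle x_v,z\rangle^2\le\sum_js_jz_j^2\qquad(z\in\R^r).
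\end{equation}
Call $v$ \emph{long} if $\|x_v\|^2\ge1-\delta$, and \emph{short} otherwise. We choose a core around each label, divide the other long vertices into pieces, and pack the pieces into the classes.

\subsection{Core selection}

Let $\rho_0=\delta^{3/2}/10$, and let $N_j(\rho)$ be the set of long vertices with $\|x_v-e_j\|\le\rho$. The \emph{core} of class $j$ is $N_j=N_j(R_j)$ for a radius $R_j\in[0,\rho_0]$. The sets $N_j(\rho_0)$ are disjoint, and $T_j\subseteq N_j$.

The packing will need enough of the cores to be small. A \emph{group} consists of all classes with a given value of $s_j$. A \emph{level} is a number $\lambda\in\{\delta,2\delta,\dots,2\}$. Let $p_j(\lambda)$ be the probability that $|N_j(\rho)|<\lambda s_j$ when $\rho$ is uniform on $[0,\rho_0]$.

\begin{prop}\label{cores}
The radii can be drawn so that, for every group $G$ and level $\lambda$,
\begin{equation}\label{regular}
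\sum_{j\in G}p_j(\lambda)\le2\,\#\{j\in G:|N_j|<\lambda s_j\}+16/\delta,
\end{equation}
and so that some core separates two given long vertices $u,v$ with probability at most $4\|x_u-x_v\|/\rho_0$.
\end{prop}
\begin{proof}
Draw the radii of $G$ independently and uniformly. The count in \eqref{regular} has mean $\mu=\sum_{j\in G}p_j(\lambda)$ and variance at most $\mu$. Failure requires $\mu>16/\delta$ and a count below $\mu/2$. By Chebyshev's inequality it has probability at most $\delta/4$. So all $2/\delta$ levels succeed with probability at least $1/2$. Redraw the radii of $G$ until they do.

Each radius now has density at most $2/\rho_0$. Only the at most two indices $j$ for which $N_j(\rho_0)$ contains $u$ or $v$ can separate the pair.
\end{proof}

\subsection{Random subdivision}

\begin{definition}
Let $P$ be a nonempty set of vertices, with mean row $\bar x_P$. It is \textbf{tight} if $\|\bar x_P\|^2\ge1-2\delta$. It is \textbf{small} if $\sum_{j:\,s_j\ge|P|}x_{vj}^2\ge1-2\delta$ for every $v\in P$.
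\end{definition}

The next proposition is where the dependence on $r$ disappears. It uses the correlated sampling of Kleinberg and Tardos \cite{KT}, and random coordinate cuts as in \cite{RT,MS}. The Euclidean variant is a form of the Gaussian separators of \cite{CMM}.

\begin{prop}\label{pieces}
Every set $U$ of long vertices has a random partition into pieces, each tight or small, that separates $u,v\in U$ with probability at most $K\delta^{-1}\|x_u-x_v\|_1$. Another such partition achieves $K\delta^{-1}\sqrt{\log(2r)}\,\|x_u-x_v\|$.
\end{prop}
\begin{proof}
\emph{Step 1: a scale for each vertex.} Put $F_v(k)=\sum_{j\le k}x_{vj}^2$. Let $\pi_v(k)$ be $2/\delta$ times the length of $[F_v(k-1),F_v(k)]\cap[\delta/2,\delta]$. This is a probability vector. It equals $(2/\delta)(G_\delta-G_{\delta/2})$, where
\[
G_a(k)=\min\{x_{vk}^2,\ (a-F_v(k-1))_+\}.
\]
If one number $x_{vj}^2$ is raised by $\eta$, then $G_a(j)$ rises by at most $\eta$, no other entry rises, and the sum of the entries does not fall. So $G_a$ moves by at most $2\eta$ in $\ell_1$. Therefore
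\[
\|\pi_u-\pi_v\|_1\le\frac8\delta\sum_j|x_{uj}^2-x_{vj}^2|\le\frac{16}\delta\|x_u-x_v\|.
\]
Draw a common sequence of independent uniform pairs $(k,\xi)\in\{1,\dots,r\}\times[0,1]$. Give each $v$ the index $k$ of the first pair with $\xi<\pi_v(k)$. Two vertices get different indices with probability at most $\|\pi_u-\pi_v\|_1$.

Fix $k$, let $U_k$ be the set of vertices with index $k$, and write $s=s_k$. On $U_k$ we have $F_v(k-1)<\delta$ and $F_v(k)>\delta/2$. The first inequality shows that nonempty subsets of $U_k$ of size at most $s$ are small. The second, with \eqref{frame}, gives $|U_k|\le2rs/\delta$.

Call $P\subseteq U_k$ \emph{finished} if $|P|\le s$ or $P$ is tight. A set $P\ni v$ is finished whenever
\begin{equation}\label{finish}
\#\{u\in P:\|x_u-x_v\|^2>\delta/2\}\le\delta s/8.
\end{equation}
Indeed, if $|P|>s$, the mean of $\|x_u-x_v\|^2$ over $P$ is then at most $\delta$. So is the mean of $\|x_u-\bar x_P\|^2$, and hence $\|\bar x_P\|^2\ge1-2\delta$.

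\emph{Step 2: the cuts.} Let pairs $(j,\theta)\in\{1,\dots,r\}\times[-1,1]$ arrive in time as a Poisson process of unit intensity. Each pair cuts $\{u:x_{uj}>\theta\}$ from its complement. Let $P_t(v)$ be the cell of $v$ in $U_k$ after all cuts up to time $t$, and let $t_v$ be the first time at which it is finished. All vertices of $P_{t_v}(v)$ have the same cell history up to time $t_v$, so these sets partition $U_k$. They are the pieces.

Cuts between $u$ and $v$ arrive at rate $\|x_u-x_v\|_1$. By optional stopping, the two vertices lie in different pieces with probability at most $\|x_u-x_v\|_1\,\E t_v$. We show that $\E t_v\le K/\delta$.

Suppose that at a stopping time the cell of $v$ has at most $N$ vertices, and let $0<N'\le N$. By Markov's inequality, the expected further time until it has at most $N'$ vertices at $\ell_1$ distance $\ge R$ from $x_v$ is at most
\begin{equation}\label{wait}
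\int_0^\infty\min\{1,Ne^{-Rt}/N'\}\,dt=\frac{1+\log(N/N')}R.
\end{equation}

\emph{Step 3: the finishing time.} Let $y$ be $x_v$ with the coordinates beyond $k$ set to zero, and put $\beta=\|y\|/2$. Then $\beta^2\ge\delta/8$. Clip the entries of $y$ to $[-\tau,\tau]$ to get a vector $z$, choosing $\tau\in(0,1)$ so that $\|y-z\|=\beta$. Then $\|z\|\ge\beta$ and $\langle x_v,z\rangle\ge\|z\|^2$. We wait for three events in turn.
\begin{itemize}
\item Cuts $(j,\theta)$ with $\theta$ strictly between $z_j$ and $y_j$ arrive at rate $\|y-z\|_1\ge\beta$. The first one, after expected time at most $1/\beta$, confines the cell to $\{u:|x_{uj}|\ge\tau\}$ for some $j\le k$. By \eqref{frame} the cell then has at most $s/\tau^2$ vertices.
\item Put $R=\beta^2/(2\tau)$. If $\|x_u-x_v\|_1<R$, then $\langle x_u,z\rangle\ge\|z\|^2-\tau R\ge\|z\|^2/2$. By \eqref{frame} there are at most $4s/\|z\|^2\le32s/\delta$ such vertices. By \eqref{wait}, at most $s$ others remain in the cell after a further expected time of at most
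\[
\frac{2\tau\,(1+2\log(1/\tau))}{\beta^2}\le\frac{20}\delta.
\]
The cell now has at most $33s/\delta$ vertices.
\item Apply \eqref{wait} with $R=\sqrt{\delta/2}$ and $N'=\delta s/8$. Condition \eqref{finish} holds after a further expected time of at most $\sqrt{2/\delta}\,(1+\log(264/\delta^2))$.
\end{itemize}
The three times sum to at most $K/\delta$. This proves the first claim.

\emph{Step 4: the Euclidean variant.} Let $\varphi$ be the standard Gaussian density on $\R^r$, and put $h^2=16\delta^{-1}\log(32r/\delta^2)$. In Step 2, use instead Poisson points $(g,\xi)\in\R^r\times(0,\infty)$ of unit intensity. Such a point \emph{captures} $u$ if $\xi<\varphi(g-hx_u)$, and cuts the captured vertices from the rest. Cuts between $u$ and $v$ have rate
\[
\int|\varphi(g-hx_u)-\varphi(g-hx_v)|\,dg\le h\|x_u-x_v\|.
\]
Captures of $v$ have rate one. Each of them also captures $u$ with probability at most
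\[
\int\sqrt{\varphi(g-hx_u)\varphi(g-hx_v)}\,dg=e^{-h^2\|x_u-x_v\|^2/8}.
\]
So it captures on average at most $(2rs/\delta)e^{-h^2\delta/16}=\delta s/16$ vertices with $\|x_u-x_v\|^2>\delta/2$. It therefore brings about \eqref{finish} with probability at least $1/2$, and $\E t_v\le2$. Finally, $h\le K\delta^{-1}\sqrt{\log(2r)}$.
\end{proof}

\subsection{Packing the pieces}

Give a piece $P$ the \emph{load} $q_P=(1-2\delta)|P|$, and a core the load $b_j=(1-2\delta)|N_j|$. Since $x_{vj}\ge1-\delta$ on $N_j$,
\begin{equation}\label{coreload}
b_j\le\sum_{v\in N_j}x_{vj}^2\le s_j.
\end{equation}
Without cores, the argument below is a form of the factor-two comparison between preemptive and nonpreemptive schedules on machines of different speeds \cite{Woe}. The cores cannot be moved, and \eqref{regular} compensates for this.

\begin{prop}\label{pack}
Suppose that \eqref{regular} holds and that the long vertices outside the cores are partitioned into tight or small pieces. Start class $j$ with $N_j$. Take the pieces in nonincreasing order of size, and put each into any class $j$ whose total load stays at most $(2+3\delta)s_j$. Then every piece is placed.
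\end{prop}
\begin{proof}
Suppose that the first piece to fail has load $t$. Let $\cJ$ consist of this piece and its predecessors, and put $M=\sum_{P\in\cJ}q_P$. Let $L_j$ be the load of the pieces already in class $j$. Then
\begin{equation}\label{fail}
\sum_jL_j=M-t,\qquad L_j>(2+3\delta)s_j-b_j-t.
\end{equation}

\emph{A fractional assignment.} For tight $P$ put $a_{Pj}=|P|\,\bar x_{Pj}^2$. For any other piece put $a_{Pj}=\sum_{v\in P}x_{vj}^2$ if $s_j\ge|P|$, and $a_{Pj}=0$ otherwise. In both cases $\sum_ja_{Pj}\ge q_P$ and $a_{Pj}\le\sum_{v\in P}x_{vj}^2$. By \eqref{frame} and \eqref{coreload}, $A_j:=\sum_{P\in\cJ}a_{Pj}\le s_j-b_j$. Define
\[
\hat s_j=\max(s_j,t/2),\qquad\omega_j=2-t/\hat s_j,\qquad\sigma_P=\sum_ja_{Pj}/\hat s_j.
\]
Since $q_P\ge t$ on $\cJ$,
\begin{equation}\label{lower}
\sum_j\omega_jA_j\ge\sum_{P\in\cJ}(2q_P-t\sigma_P)\ge M+t\sum_{P\in\cJ}(1-\sigma_P).
\end{equation}
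We shall contradict this inequality.

If $s_j\le t/2$, then $\omega_jA_j=0\le L_j$. If $s_j\ge t$, then $\omega_j\ge1$, so $\omega_jA_j\le2s_j-t-b_j\le L_j$. The remaining \emph{middle} classes have $t/2<s_j<t$, $0<\omega_j<1$ and $t=(2-\omega_j)s_j$. They form at most $1/\delta$ groups, because $(1+\delta)^{1/\delta}\ge2$. For a middle class let $\lambda_j$ be the level in $[\omega_j+\delta,\omega_j+2\delta)$; it depends only on the group. Call the class \emph{open} if $|N_j|<\lambda_js_j$, and \emph{blocked} otherwise. Let $m$ be the number of open classes.

\emph{Open classes.} Here $b_j+t<(2+2\delta)s_j$. The class must already contain a piece, so $L_j\ge t$. Average this bound and \eqref{fail} with weights $1-\omega_j$ and $\omega_j$:
\[
L_j\ge\omega_j(s_j-b_j)+\big(2(1-\omega_j)^2+3\delta\omega_j\big)s_j\ge\omega_jA_j+\delta t/2.
\]
Summing over all classes that are not blocked gives
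\begin{equation}\label{open}
\sum_{j\text{ not blocked}}\omega_jA_j\le M-t-\delta tm/2.
\end{equation}

\emph{Blocked classes.} A piece of $\cJ$ that is not tight has $\sigma_P\le1$. It also has $a_{Pj}=0$ for middle $j$, since $s_j<t\le|P|$. For tight $P\in\cJ$ define $z_P\in\R^r$ by $z_{Pj}=\sqrt{|P|}\,\bar x_{Pj}/\hat s_j$. Then $\sum_j\hat s_jz_{Pj}^2=\sigma_P$ and $\sum_{v\in P}\langle x_v,z_P\rangle^2\ge|P|\langle\bar x_P,z_P\rangle^2=\sigma_P^2$. So \eqref{frame} gives
\begin{equation}\label{test1}
\sum_{v\notin P}\langle x_v,z_P\rangle^2\le\sigma_P-\sigma_P^2\le1-\sigma_P.
\end{equation}
For $d\in\R^r$, Jensen's inequality on each piece and \eqref{frame} with the vector $(d_j/\hat s_j)_j$ give
\begin{equation}\label{test2}
\sum_{P\in\cJ\text{ tight}}\langle d,z_P\rangle^2\le\sum_jd_j^2/\hat s_j\le2\|d\|^2/t.
\end{equation}

Let $j$ be blocked and write $p_j=p_j(\lambda_j)$. The least $\rho$ with $|N_j(\rho)|\ge\lambda_js_j$ equals $\rho_0p_j$. Hence $N_j^*=N_j(\rho_0p_j)$ lies in $N_j$, and
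\[
(1+\delta)\omega_js_j\le\lambda_js_j\le|N_j^*|\le s_j/(1-2\delta)\le2t.
\]
For tight $P$, use $a_{Pj}=s_j^2z_{Pj}^2$ and $(a+b)^2\le(1+\delta)(a^2+b^2/\delta)$ to get
\[
\omega_ja_{Pj}\le\frac t{1+\delta}|N_j^*|z_{Pj}^2
\le t\sum_{v\in N_j^*}\Big(\langle x_v,z_P\rangle^2+\frac1\delta\langle x_v-e_j,z_P\rangle^2\Big).
\]
The sets $N_j^*$ are disjoint from each other and from the pieces. Summing, with \eqref{test1} and \eqref{test2}, yields
\[
\sum_{j\text{ blocked}}\omega_jA_j\le t\sum_{P\in\cJ}(1-\sigma_P)+\frac{4t\rho_0^2}\delta\sum_{j\text{ blocked}}p_j^2.
\]
By \eqref{regular}, summed over the middle groups, the last sum is at most $2m+16/\delta^2$. The last term is thus at most $t(0.08\,\delta^2m+0.64)<\delta tm/2+t$. Adding \eqref{open} contradicts \eqref{lower}.
\end{proof}

\subsection{Outline of the algorithm}

\begin{enumerate}
\item Choose the cores by Proposition~\ref{cores}.
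\item Divide the remaining long vertices by Proposition~\ref{pieces}.
\item Pack the pieces by Proposition~\ref{pack}.
\item Add the short vertices one at a time, each to a class $j$ that has fewer than $c_j$ vertices.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{A}]
The last step is possible because $\sum_jc_j=n$. We have $T_j\subseteq N_j\subseteq S_j$ and, since $\delta\le1/12$,
\[
|S_j|\le\frac{(2+3\delta)(1+\delta)}{1-2\delta}\,c_j\le(2+12\delta)c_j\le(2+\eps)c_j.
\]
If $u$ or $v$ is short, the right side of \eqref{sep} exceeds one for a suitable $K$. Two long vertices lie in different classes only if a core or the subdivision separates them. Propositions~\ref{cores} and~\ref{pieces} bound these probabilities as required, in both variants.
\end{proof}

\section{Algorithm on the full Stiefel manifold}\label{sec:4}

\subsection{Localization}

Let $X\in St(n,r)$. We use the radial localization of \cite{LOT}. Each nonzero row places mass $\|x_v\|^2$ at its direction $\hat x_v=x_v/\|x_v\|$. This defines a measure $\nu$ of total mass $r$ on the unit sphere. Let $B(a,\rho)$ be the closed ball of Euclidean radius $\rho$ in the sphere. On it $\langle\hat x_v,a\rangle^2\ge1-\rho^2$, while $\sum_v\langle x_v,a\rangle^2=1$. Hence
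\begin{equation}\label{spread}
\nu(B(a,\rho))\le(1-\rho^2)^{-1}\qquad(\rho<1).
\end{equation}

For a set $A$ with $\nu(A)>0$ and for $0<\eta\le1$, let $Z_{A,\eta}$ be the matrix with rows $(1-\mathrm{dist}(\hat x_v,A)/\eta)_+\,x_v$; zero rows stay zero. Since $\min(\|x_u\|,\|x_v\|)\,\|\hat x_u-\hat x_v\|\le\|x_u-x_v\|$, its rows at $u$ and $v$ differ by at most $(2/\eta)\|x_u-x_v\|$. The \emph{bump} $f_{A,\eta}\in\R^n$ is the vector of row lengths of $Z_{A,\eta}$, scaled to unit length. It is nonnegative and satisfies
\begin{equation}\label{bump}
|f_{A,\eta}(u)-f_{A,\eta}(v)|\le\frac{2\,\|x_u-x_v\|}{\eta\sqrt{\nu(A)}}.
\end{equation}

\subsection{Column selection}

Each heavy ball supplies one column. The missing columns come from splitting a few heavy balls, or from region growing in the manner of \cite{LR}. In the latter case we let the step length be a power of the current mass, which removes the usual logarithm.

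\begin{proof}[Proof of Theorem~\ref{B}]
Put $\alpha=1/25$. Among the directions $a=\hat x_v$ with $\nu(B(a,\alpha))>3/5$, choose a maximal family $a_1,\dots,a_m$ with mutual distances greater than $2\alpha$. These distances in fact exceed $9\alpha$. Otherwise a ball of radius $10\alpha$ would have mass above $6/5$, contrary to \eqref{spread}.

The bump $g_i=f_{B(a_i,\alpha),\alpha}$ lives on directions within $2\alpha$ of $a_i$, and its increments are at most $K\|x_u-x_v\|$. At most two of these bumps are nonzero on a given pair $u,v$. So together they contribute at most $K\|x_u-x_v\|^p$ to $\|y_u-y_v\|_p^p$. If $m\ge r$, take $r$ of them as the columns of $Y$.

Otherwise $k=r-m\ge1$ columns are missing. Let $O$ be the set of directions $\hat x_v$ outside all the balls $B(a_i,3\alpha)$, and put $\xi_i=(\nu(B(a_i,3\alpha))-1)_+$. Then $\xi_i<1/10$ by \eqref{spread}, and $k\le\sum_i\xi_i+\nu(O)$.

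\emph{Case 1: $\sum_i\xi_i\ge k/10$.} The numbers $\pi_i=k\xi_i/\sum_l\xi_l$ satisfy $\pi_i\le10\xi_i<1$ and sum to $k$. Choose exactly $k$ indices so that $i$ is chosen with probability $\pi_i$. For instance, lay intervals of lengths $\pi_i$ end to end and take those met by a uniformly shifted copy of $\mathbb Z$. We replace each chosen $g_i$ by two columns.

Let $Z=Z_{B(a_i,3\alpha),\alpha}$. Then $Z^\top Z\preceq I_r$ and $\|Z\|^2\ge1+\xi_i$. Since $\|Z^\top g_i\|\le1$, the matrix $H=Z-g_ig_i^\top Z$ has $\|H\|^2\ge\xi_i$, and its rows at $u,v$ differ by at most $K\|x_u-x_v\|$. Pick a column of $H$ with probability proportional to its squared length, and normalize it to a unit vector $h$. Then $h\perp g_i$ and
\[
\E|h(u)-h(v)|^2\le K\|x_u-x_v\|^2/\xi_i.
\]
As $\theta$ runs from $0$ to $\pi$, the unit vector $\psi=g_i\cos\theta+h\sin\theta$ moves from $g_i$ to $-g_i$. Choose $\theta$ so that $\psi_+$ and $(-\psi)_+$ both have squared length at least $1/3$. Their normalizations are the two new columns. They are disjointly supported, and live within $4\alpha$ of $a_i$. Each has increments at most $\sqrt3\,(|g_i(u)-g_i(v)|+|h(u)-h(v)|)$.

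By Jensen's inequality, index $i$ contributes in expectation at most
\[
K(1+\pi_i\xi_i^{-p/2})\|x_u-x_v\|^p\le K\|x_u-x_v\|^p,
\]
where the second term is absent if $\xi_i=0$. The balls $B(a_i,4\alpha)$ are disjoint, so at most two indices contribute.

\emph{Case 2: $\sum_i\xi_i<k/10$.} Now $\nu(O)>9k/10$. By maximality, $\nu(B(a,\alpha))\le3/5$ for $a\in O$. Set
\[
\beta=\frac{2-p}{4p},\qquad\gamma=\frac p2+p\beta=\frac{2+p}4<1,\qquad
\eta_0=\alpha\big(1-(4/5)^\beta\big),\qquad\eta(t)=\eta_0t^\beta.
\]
Start with $O'=O$. Pick $a\in O'$, put $\rho=0$, and consider
\[
A=B(a,\rho)\cap O',\qquad A^+=B\big(a,\rho+\eta(\nu(A))\big)\cap O'.
\]
If $\nu(A^+)>\frac54\nu(A)$, increase $\rho$ by $\eta(\nu(A))$ and repeat. Otherwise record $A$, delete $A^+$ from $O'$, and begin again with a new center, until $O'$ is empty.

No radius exceeds $\alpha$. Indeed, if the current radius is at most $\alpha$, the current mass is at most $3/5$. The mass $l$ steps earlier was then at most $(4/5)^l$, so the next radius is at most $\eta_0\sum_{l\ge0}(4/5)^{l\beta}=\alpha$.

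Thus each recorded set has mass at most $3/5$, and their total mass is at least $\frac45\nu(O)>0.72k$. Let $N(t)$ count the recorded sets of mass at least $t$. Any two of these are more than $\eta(t)$ apart. With $\zeta=(1-\gamma)/10$,
\[
\int_0^{3/5}N(t)\,dt>0.72k>\int_0^{3/5}k(1+\zeta t^{-\gamma})\,dt.
\]
So $N(t)\ge k(1+\zeta t^{-\gamma})$ for some $t$, which may be taken to be a recorded mass.

Choose $k$ of these $N(t)$ sets uniformly at random, and use their bumps $f_{A,\eta(t)/2}$ as the missing columns. All $N(t)$ candidate bumps have supports disjoint from each other and from those of the $g_i$. At most two candidates are nonzero on $u,v$, and each is chosen with probability $k/N(t)\le t^\gamma/\zeta$. By \eqref{bump}, their expected contribution is at most
\[
\frac{2t^\gamma}\zeta\Big(\frac4{\eta_0t^{\beta+1/2}}\Big)^p\|x_u-x_v\|^p
=\frac2\zeta\Big(\frac4{\eta_0}\Big)^p\|x_u-x_v\|^p.
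\]
Both $\zeta$ and $\eta_0$ are at least $(2-p)/K$, which gives the stated bound.

In every case $Y$ has exactly $r$ nonnegative unit columns with disjoint supports. For $p=1$, apply Proposition~\ref{coarea} to $Y$.
\end{proof}

\section{Complexity and outlook}\label{sec:5}

With exact real arithmetic and uniform and Gaussian sampling, the rounding of Theorem~\ref{A} takes expected time polynomial in $n$ and $1/\eps$. The relevant cuts arrive at rate at most $2n$, and $\E\max_vt_v\le Kn/\delta$. The rounding of Theorem~\ref{B} takes polynomial time, since each growth step adds a direction and a fixed grid suffices for $\theta$.

\begin{rem}[Proximal iteration]
Let $D=\diag(w_v)$ and $\tau>0$. The proximal gradient step for $\Phi$ on $\cD$ is the strongly convex problem
\[
X_{k+1}=\arg\min_{X\in\cD}\Big\{\TV(X)-2\langle DX_k,X\rangle+\frac1{2\tau}\|X-X_k\|^2\Big\}.
\]
The smooth part of $\Phi$ is concave, so $\Phi(X_{k+1})+\frac1{2\tau}\|X_{k+1}-X_k\|^2\le\Phi(X_k)$ for $X_k\in\cD$. By Theorem~\ref{A}, each iterate rounds to a labeled partition with $|S_j|\le(2+\eps)c_j$ and expected total cut at most $K\eps^{-3/2}\Phi(X_k)$. No retraction onto the manifold is needed. We do not claim that the iterates approach a global minimizer.
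\end{rem}

On the full manifold, Corollary~\ref{corB} does give a global guarantee.

\begin{prop}
Let $n\ge2$, $1\le r\le n$, and let the weights be rational. One can compute in polynomial time a partition whose normalized indicator matrix minimizes both $\TV$ and $\cE_1$ over $St(n,r)$ to within a factor $O(\log n)$.
\end{prop}
\begin{proof}
R\"acke's theorem \cite{Rae}, in the form of \cite[Ch.~15]{WS}, gives in polynomial time a distribution on polynomially many weighted trees $T$ with vertex set $V$. For all $S\subseteq V$, every tree satisfies $\cut(S)\le\cut_T(S)$, and $\E\,\cut_T(S)\le O(\log n)\cut(S)$.

On each tree, minimize $\sum_j\cut_T(S_j)/\sqrt{|S_j|}$ over $r$ disjoint nonempty sets. The sets may be assumed connected, since some component of a set has a ratio no larger than that of the set. Dynamic programming from the leaves then applies, adding one child at a time. A state records the number of completed sets and, for the set containing the current vertex, its present size and its declared final size. A cut edge is charged its weight times $m^{-1/2}$ for each endpoint that lies in a set of declared size $m$. There are $O(n^3)$ states, and the square roots are needed only to constant relative accuracy.

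The best tree yields sets of value $O(\log n)h_r$ in the graph. Complete them to a partition as in Proposition~\ref{coarea}, and apply Corollary~\ref{corB}.
\end{proof}

For the quadratic problem, a bound on the multiplier matrix certifies global optimality \cite{CCH}. It remains open to find a useful condition on the graph and the labels under which the proximal iteration comes within a constant factor of $\min_\cD\Phi$. By Theorem~\ref{A}, such a condition would give a constant-factor approximation of $\OPT_1$ on those graphs, with the sizes exceeded by a factor of at most $2+\eps$.

\end{document}
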